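# Joint Strong and Local Necessary Conditions for a Minmax Control Problem

Claude

*Autonomous unpublished manuscript*

We study open-loop minmax control with measurable disturbances, a free right endpoint and Lipschitz data. A single probability measure on the worst-case Hamiltonian extremals is shown to yield both a strong and a local minimum principle. If the dynamics have uniformly continuous derivatives, the control set is convex and the cost is Clarke regular, this joint condition is equivalent to first-order stationarity in a weighted $L^1$ metric.

## 1. Introduction

Kaśkosz [8, Theorem 1] proved a local maximum principle for an open-loop control which minimizes the worst terminal cost over all time-varying disturbances. She assumed a convex control set and dynamics differentiable in the state and the control. A strong principle, in which the control minimizes an average of maximized Hamiltonians, is due to Warga [14]. In ordinary smooth optimal control the strong principle implies the local one. In the minmax problem neither implies the other.

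We prove that both principles hold with the same measure on the worst cases. This is strictly stronger than the two principles taken separately, even for polynomial systems. The theorem needs only Lipschitz data, and the control set need not be convex. It applies to every control, with an error equal to the rate of steepest descent of the worst-case cost at that control.

We also prove a converse for uniformly differentiable dynamics, a convex control set and a Clarke regular cost. In that case the least possible error equals the rate of steepest descent, so the condition characterizes first-order stationarity. Examples show that for Lipschitz dynamics our Hamiltonian inclusion cannot be replaced by the usual adjoint equation or by the Euler–Lagrange inclusion, and that the measure may have to be nonatomic.

## 2. Problem formulation

We are given the system

$$\dot x(t)=f(t,x(t),u(t),v(t)),\qquad x(0)=x_0,\qquad t\in[0,1],\tag{2.1}$$

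with state $x(t)\in R^m$, control $u(t)\in U$ and disturbance $v(t)\in V$. Here $V$ is a compact metric space and

$$U=A\times B,\qquad u=(a,b),$$

where $A\subset R^r$ is compact and $B$ is a separable metric space. All three sets are nonempty. The dynamics will be Lipschitz in $a$ and merely continuous in $b$. Either component may be absent.

Write $z=(x,a)$. We assume that $f$ is defined for all $z\in R^{m+r}$ and that the following hold.

**(A1)** $f$ is measurable in $t$ and continuous in $(z,b,v)$.

**(A2)** There is $k\in L^1[0,1]$, $k\ge1$, such that
$$|f(t,z,b,v)|\le k(t),\qquad |f(t,z,b,v)-f(t,z',b,v)|\le k(t)|z-z'|.$$

**(A3)** The cost $h:R^m\to R$ is Lipschitz with constant $\ell$.

If the trajectories are uniformly bounded, local versions of (A2) and (A3) reduce to these by a smooth cutoff.

Let $\mathcal M$ and $\mathcal N$ be the sets of measurable controls and disturbances. A *minmax control* minimizes over $\mathcal M$ the functional

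$$I(u)=\sup_{v\in\mathcal N}h(x_{u,v}(1)),$$

where $x_{u,v}$ solves (2.1). Put

$$d(u,u')=|a-a'|+\mathbf 1_{\{b\ne b'\}},\qquad \rho(u,u')=\int_0^1k(t)\,d(u(t),u'(t))\,dt .$$

With controls equal a.e. identified, $(\mathcal M,\rho)$ is a complete metric space. By Gronwall's inequality $I$ is Lipschitz on it. Hence the *slope* [5], or rate of steepest descent,

$$\sigma(u_*)=\limsup_{u\to u_*,\ u\ne u_*}\frac{(I(u_*)-I(u))^+}{\rho(u,u_*)}$$

is finite; we set it equal to zero if $U$ is a point. We call $u_*$ *stationary* if $\sigma(u_*)=0$. Every local minimizer for $\rho$ is stationary.

The closest earlier results are the following. In [8], $U=A$ is convex, $f$ is $C^1$ in $(x,u)$, and only the local condition is obtained. Warga [14, Chapter X] obtained the strong condition for data which are $C^1$ in the state, using hyperrelaxed disturbances; it is restated in [10, Lemma 8.1]. He treated Lipschitz data by derivate containers in [15]. According to the account in [10], this did not give a pointwise condition as strong as the smooth one. Palladino [10] gives a pointwise strong condition for Lipschitz data, with adjoint functions represented as limits from mollified problems. Warga and Palladino also allow endpoint constraints and relaxed minimizers, which we do not consider.

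A different line of work [1], [11], [13] concerns an uncertain parameter in a compact set. The relaxed disturbances do form a weakly compact set. However, the continuity in the parameter required by Vinter [13] fails for them already when $f=v$.

Several ideas used below come from problems with one player. The Hamiltonian inclusion is Clarke's [2], and its role in sensitivity analysis is developed in [4]. Subgradients taken jointly in the state and the control appear in [6], and are combined with the strong principle in [3]. The link between the maximum principle and variations small in $L^1$ is a theme of Milyutin's school [9]. Our proof uses mollification, as Warga and Palladino do, together with Ekeland's principle [7]. Our contribution is the common measure, carried by solutions of an explicit inclusion in the original data, and the exact formula for the slope.

## 3. The main theorem

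Define

$$F(t,x,u)=\operatorname{co}f(t,x,u,V),\qquad H(t,x,u,p)=\max_{v\in V}\,p\cdot f(t,x,u,v).$$

We write the arguments $(x,u)$ as $(z,b)$ when convenient. Filippov's approximation theorem and the relaxation theorem [12, Chapter 2] give, for every absolutely continuous $x$ with $x(0)=x_0$,

$$h(x(1))\le I(u)+\ell e^{\|k\|_1}\int_0^1\operatorname{dist}\big(\dot x,F(t,x,u)\big)\,dt.\tag{3.1}$$

Let $\partial H$ be Clarke's generalized gradient in the variables $(x,a,p)$, with $t$ and $b$ fixed. Each $(\xi,y)\in\partial H(t,z,b,p)$, where $\xi\in R^{m+r}$ and $y\in R^m$, satisfies

$$|\xi|\le k(t)|p|,\qquad y\in F(t,z,b),\qquad p\cdot y=H(t,z,b,p).\tag{3.2}$$

Indeed, these relations hold for gradients, and they pass to limits and convex combinations.

A vector $\zeta$ is a supergradient of $h$ at $x$ if $h(x+y)\le h(x)+\zeta\cdot y+o(|y|)$. Let $\partial^+h(x)$ be the set of limits of supergradients at points tending to $x$. This map has closed graph. Its values are contained in Clarke's gradient $\partial h(x)$ and can be smaller: for $h(x)=|x|$, the set $\partial^+h(0)$ is the unit sphere.

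Let $\mathcal T_A(a)$ be Clarke's tangent cone. It consists of those $w$ for which $\operatorname{dist}(a'+\theta w,A)/\theta\to0$ as $a'\to a$ in $A$ and $\theta\downarrow0$. It is a convex cone, and it contains $A-a$ if $A$ is convex.

Fix $u_*=(a_*,b_*)\in\mathcal M$. A *worst-case extremal* is a triple $e=(x,p,q)$, with $x,p$ absolutely continuous and $q\in L^1([0,1];R^r)$, such that

$$(-\dot p(t),q(t),\dot x(t))\in\partial H(t,x(t),u_*(t),p(t))\quad\text{a.e.},\tag{3.3}$$

$$x(0)=x_0,\qquad p(1)\in\partial^+h(x(1)),\qquad h(x(1))=I(u_*).\tag{3.4}$$

Denote their set by $\mathcal E(u_*)$. We give it the uniform topology in $(x,p)$ and the weak topology in $q$; it will be shown to be compact and metrizable. For a Borel probability measure $\Lambda$ on $\mathcal E(u_*)$ put

$$\bar H(t,u)=\int H(t,x(t),u,p(t))\,\Lambda(de),\qquad \bar q=\int q\,\Lambda(de),$$

the second being a weak integral in $L^1$. Given $s\ge0$, we call $\Lambda$ an *$s$-multiplier* for $u_*$ if, for almost all $t$,

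$$\bar H(t,u)\ge\bar H(t,u_*(t))-s\,k(t)\,d(u,u_*(t))\qquad\text{for all }u\in U,\tag{3.5}$$

$$\bar q(t)\cdot w\ge-s\,k(t)|w|\qquad\text{for all }w\in\mathcal T_A(a_*(t)).\tag{3.6}$$

**THEOREM 1.** *Assume (A1)–(A3). Every $u_*\in\mathcal M$ has a $\sigma(u_*)$-multiplier. In particular, if $u_*$ is a minmax control, or is merely stationary, there is a probability measure $\Lambda$ on $\mathcal E(u_*)$ such that for almost all $t$*

$$\bar H(t,u_*(t))=\min_{u\in U}\bar H(t,u)\qquad\text{and}\qquad \bar q(t)\cdot w\ge0\quad\text{for all }w\in\mathcal T_A(a_*(t)).$$

To compare this with earlier results, consider the additional assumption

**(A4)** The derivative $f_z$ exists and is continuous in $(z,b,v)$.

By the formula for the generalized gradient of a maximum [2, Section 2.8], $\partial H$ then consists of the averages of $(f_z^\top p,f)$ over the maximizing $v$. By Filippov's selection lemma, (3.3) means that $p\cdot\dot x=H$ and that there is a relaxed disturbance $\mu$, that is, a measurable family of probability measures on $V$, with

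$$\dot x=\int_Vf\,\mu(t)(dv),\qquad-\dot p=\int_Vf_x^\top p\,\mu(t)(dv),\qquad q=\int_Vf_a^\top p\,\mu(t)(dv).\tag{3.7}$$

The integrands are evaluated at $(t,x(t),u_*(t),v)$.

The setting of [8] is covered by (A1)–(A4). There $U=A$ is convex, and $f$, $f_z$ have integrable bounds on the product of $U$ with a closed ball containing all trajectories. Whitney's linear $C^1$ extension operator for this compact convex set, followed by a cutoff, gives the global assumptions. For a minmax control $u_*$ and any $u\in\mathcal M$, (3.6) yields

$$\int\!\!\int_0^1q\cdot(u-u_*)\,dt\,\Lambda(de)\ge0 .$$

The inner integral is therefore nonnegative for some extremal. By (3.7) this is Theorem 1 of [8], with $\partial h$ reduced to $\partial^+h$.

For smooth data, (3.5) with $s=0$ is Warga's condition. It does not imply (3.6): differentiating $H$ in $a$ lets the opponent choose afresh among the maximizing $v$, whereas $q$ uses the disturbance which produces $x$. When there is no disturbance and the data are smooth, Theorem 1 gives Pontryagin's principle. For nonsmooth problems without disturbance it gives an average of adjoint arcs, so it does not replace the one-player theorems of [2], [3].

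The converse requires uniformity in $t$:

**(A5)** $|f_z(t,z,b,v)-f_z(t,z',b,v)|\le k(t)\,\omega(|z-z'|)$, where $\omega$ is bounded and nondecreasing and $\omega(0+)=0$.

After a cutoff, this holds whenever $B$ is compact and $f$, $f_z$ are continuous in all variables. Recall that $h$ is *Clarke regular* if its directional derivatives exist and equal its generalized directional derivatives. Smooth functions, convex functions and finite maxima of these are regular.

**THEOREM 2.** *Assume (A1)–(A5), and let $A$ be convex and $h$ Clarke regular. Then for every $u_*\in\mathcal M$*

$$\sigma(u_*)=\min\{s\ge0:\ u_*\text{ has an }s\text{-multiplier}\}.$$

*In particular, $u_*$ is stationary if and only if it has a $0$-multiplier.*

## 4. Proof of Theorem 1

Introduce the new time $\int_0^tk$, which runs over $[0,T]$ with $T=\|k\|_1$. This divides $f$, $H$ and $q$ by $k$ and preserves $I$, $\rho$ and the notion of an $s$-multiplier. In Sections 4 and 5 we therefore take $k\equiv1$ and work on $[0,T]$.

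Let $\partial_\delta H(t,z,b,p)$ be the closed $\delta$-neighbourhood of the closed convex hull of the sets $\partial H(t,z',b,p')$ with $|(z',p')-(z,p)|\le\delta$.

**LEMMA 1.** *Let $u_n\to u_*$ in $\mathcal M$ and $\delta_n\to0$. Let $x_n,p_n$ be uniformly bounded and uniformly Lipschitz, and let $q_n$ be bounded in $L^\infty$. Suppose that*

$$(-\dot p_n,q_n,\dot x_n)\in\partial_{\delta_n}H(t,x_n,u_n,p_n)\quad\text{a.e.},$$

*and that $x_n(0)=x_0$, $p_n(T)\in\partial^+h(x_n(T))$ and $h(x_n(T))\to I(u_*)$. Then a subsequence of $(x_n,p_n,q_n)$ converges to an element of $\mathcal E(u_*)$, uniformly in the first two components and weakly in $L^2$ in the third.*

*Proof.* Along a subsequence, $(x_n,p_n)\to(x,p)$ uniformly, $\gamma_n=(-\dot p_n,q_n,\dot x_n)$ converges weakly in $L^2$ to $\gamma=(-\dot p,q,\dot x)$, and $d(u_n(t),u_*(t))\to0$ a.e. In particular, for almost every $t$ we have $b_n(t)=b_*(t)$ for large $n$.

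Upper semicontinuity and convexity of the generalized gradient show that the distance from $\gamma_n(t)$ to $\partial H(t,x(t),u_*(t),p(t))$ tends to zero a.e. By Mazur's lemma, suitable convex combinations of the tails of $(\gamma_n)$ converge to $\gamma$ a.e. This proves (3.3). The relations (3.4) pass to the limit directly. ∎

By (3.2) and Gronwall's inequality, every extremal satisfies $|\dot x|\le1$ and $|(\dot p,q)|\le|p|\le\ell e^T$. On bounded subsets of $L^\infty$ the weak topologies of $L^1$ and $L^2$ agree and are metrizable. Lemma 1 with $u_n=u_*$ thus shows that $\mathcal E(u_*)$ is compact and metrizable.

We next smooth the opponent's problem, leaving $h$ unchanged. Let $\kappa_n$ be a smooth probability density in $(z,p)$ supported in the ball of radius $1/n$ about the origin. Put

$$H_n=H*\kappa_n+\frac{|p|^2}{2n},\qquad L_n(t,z,b,y)=\max_p\{p\cdot y-H_n(t,z,b,p)\}.$$

Since $\nabla(H*\kappa_n)=(\nabla H)*\kappa_n$, it follows from (A2) and (3.2) that

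$$\begin{gathered}|H*\kappa_n-H|\le\frac{|p|+1}n,\qquad|\nabla_zH_n|\le|p|+1,\\ \Big|\nabla_pH_n-\frac pn\Big|\le1,\qquad\operatorname{dist}(\nabla_pH_n,F(t,z,b))\le\frac{|p|+1}n.\end{gathered}\tag{4.1}$$

The Hessian of $H_n$ in $p$ is at least $1/n$ times the identity. Hence the maximum defining $L_n$ is attained at a unique $p$, and at that point

$$y=\nabla_pH_n,\qquad|p|\le n(|y|+1),\qquad\nabla_yL_n=p,\qquad\nabla_zL_n=-\nabla_zH_n.\tag{4.2}$$

The function $L_n$ is measurable in $t$ and continuous in the other variables. By the implicit function theorem it is $C^2$ in $(z,y)$. For fixed $n$, its first and second derivatives are bounded when $y$ is bounded, uniformly in $(t,z,b)$. This follows from (4.2), the lower bound on the Hessian, and the bound $|H|\le|p|$, which controls the derivatives of $H*\kappa_n$.

From $|H*\kappa_n|\le|p|+1$ we get

$$\tfrac n2\big((|y|-1)^+\big)^2-1\le L_n\le\tfrac n2(|y|+1)^2+1.\tag{4.3}$$

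Moreover,

$$L_n\ge-1/n\ \text{ everywhere},\qquad L_n(t,z,b,y)\le2/n\ \text{ for }y\in F(t,z,b).\tag{4.4}$$

For the first inequality take $p=0$. For the second, $p\cdot y\le H$ and (4.1) give $p\cdot y-H_n\le(|p|+1-|p|^2/2)/n$.

Define

$$I_n(u)=\sup\Big\{h(x(T))-\int_0^TL_n(t,x,u,\dot x)\,dt:\ x\in W^{1,2},\ x(0)=x_0\Big\}.$$

**LEMMA 2.** *The functional $I_n$ is lower semicontinuous on $\mathcal M$, and its defining supremum is attained. For each maximizer $x$ there are a Lipschitz arc $p$ and a measurable function $q$ with*

$$(-\dot p,q,\dot x)=\nabla H_n(t,x,u,p)\ \text{ a.e.},\qquad p(T)\in\partial^+h(x(T)).\tag{4.5}$$

*There is a constant $C\ge1$, depending only on $\ell$ and $T$, such that*

$$|p|,|\dot p|,|q|,|\dot x|\le C,\qquad\operatorname{dist}(\dot x,F(t,x,u))\le C/n\quad\text{a.e.},\tag{4.6}$$

$$|I_n(u)-I(u)|\le C/n,\qquad|h(x(T))-I(u)|\le C/n.\tag{4.7}$$

*Proof.* For fixed $x$ the expression being maximized is continuous in $u$, by (4.3) and dominated convergence. So $I_n$ is lower semicontinuous. A maximizer exists by the direct method, since $L_n$ is convex in $y$, (4.3) holds and $h$ is Lipschitz.

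By (4.1) and (4.2), $\nabla L_n$ grows at most linearly in $y$, so we may differentiate under the integral. Variations with fixed endpoints show that $\nabla_yL_n(t,x,u,\dot x)$ equals a.e. an absolutely continuous $p$ with $\dot p=\nabla_xL_n$. Put $q=-\nabla_aL_n$. Then (4.2) gives the differential equations in (4.5).

Comparing $x$ with $x+t\zeta/T$, $\zeta\in R^m$, we obtain

$$h(x(T)+\zeta)-h(x(T))\le\frac1T\int_0^T(t\dot p+p)\cdot\zeta\,dt+o(|\zeta|)=p(T)\cdot\zeta+o(|\zeta|).$$

Thus $p(T)$ is a supergradient, and $|p(T)|\le\ell$. Now (4.1) and Gronwall's inequality give (4.6).

Finally, use the trajectories $x_{u,v}$ as competitors and apply (4.4). This gives

$$I(u)-2T/n\le I_n(u)\le h(x(T))+T/n .$$

By (3.1) and (4.6), $h(x(T))\le I(u)+\ell e^TTC/n$. Enlarging $C$ gives (4.7). ∎

The next lemma estimates a large change of the control on a small set together with a small change elsewhere. The comparison arc has the same endpoint as the maximizer, so no derivative of $h$ is needed.

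**LEMMA 3.** *For each $n$ and $R>0$ there is a constant $K(n,R)$ with the following property. Let $0<\theta\le1$ and let $E\subset[0,T]$ have measure $|E|\le R\theta$. Let the controls $u=(a,b)$ and $u'=(a',b')$ satisfy $b'=b$ and $|a'-a|\le R\theta$ outside $E$. If $(x,p,q)$ is given by Lemma 2 for $u'$, then*

$$\begin{aligned}I_n(u')-I_n(u)\le{}&\int_E\big[H(t,x,u',p)-H(t,x,u,p)\big]dt+\int_{E^c}q\cdot(a'-a)\,dt\\&+\frac{(3+C^2)R\theta}n+K(n,R)\theta^2 .\end{aligned}$$

*Proof.* The constants implied by $O(\cdot)$ below may depend on $n$ and $R$, but not on $\theta,E,u,u'$.

On $E$ choose a measurable $y(t)\in F(t,x(t),u(t))$ with $p\cdot y=H(t,x,u,p)$. Outside $E$ let $y=\dot x$. Put

$$c=\frac1T\int_0^T(\dot x-y)\,dt,\qquad\xi(t)=\int_0^t(y+c-\dot x)\,d\tau .$$

Then $\xi(0)=\xi(T)=0$ and $|c|+\|\xi\|_\infty=O(\theta)$. Taking $x+\xi$ as a competitor for $I_n(u)$, we get

$$I_n(u')-I_n(u)\le\int_0^T\Delta\,dt,\qquad\Delta=L_n(t,x+\xi,u,y+c)-L_n(t,x,u',\dot x).$$

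On $E$, (4.4) gives $\Delta\le3/n+O(\theta)$. Outside $E$, Taylor's formula at $(x,a',\dot x)$ gives

$$\Delta=\dot p\cdot\xi+p\cdot\dot\xi+q\cdot(a'-a)+O(\theta^2).$$

Since $p\cdot\xi$ vanishes at both endpoints,

$$\int_{E^c}(\dot p\cdot\xi+p\cdot\dot\xi)\,dt=-\int_E(\dot p\cdot\xi+p\cdot\dot\xi)\,dt=\int_Ep\cdot(\dot x-y)\,dt+O(\theta^2).$$

By (4.6), $p\cdot\dot x\le H(t,x,u',p)+C^2/n$. Together with the choice of $y$, these estimates prove the lemma. ∎

We now prove the theorem. A *variation* $\pi$ consists of a bounded measurable $w$ with $w(t)\in\mathcal T_A(a_*(t))$ a.e., finitely many controls $u^j$, and numbers $\alpha_j\ge0$. It defines a continuous function on $\mathcal E(u_*)$:

$$G^s_\pi(e)=\int_0^T(q\cdot w+s|w|)\,dt+\sum_j\alpha_j\int_0^T\big[H(t,x,u^j,p)-H(t,x,u_*,p)+s\,d(u^j,u_*)\big]dt .$$

Fix $\pi$ and $s>\sigma(u_*)$. In Steps 1–3 we find $e\in\mathcal E(u_*)$ with $G^s_\pi(e)\ge0$. This also shows that $\mathcal E(u_*)$ is nonempty.

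*Step 1. Ekeland's principle.* On some closed ball $\mathcal B$ of positive radius about $u_*$ we have $I(u)+s\rho(u,u_*)\ge I(u_*)$. By (4.7), $u_*$ minimizes $I_n+s\rho(\cdot,u_*)$ on $\mathcal B$ to within $2C/n$. Ekeland's principle [7] and the triangle inequality give $u_n=(a_n,b_n)\in\mathcal B$ with $\rho(u_n,u_*)\le2C/\sqrt n$ and

$$I_n(u)-I_n(u_n)+s_n\rho(u,u_n)\ge0\quad\text{for }u\in\mathcal B,\qquad s_n=s+n^{-1/2}.\tag{4.8}$$

Passing to a subsequence, we assume that $d(u_n(t),u_*(t))\to0$ a.e.

*Step 2. The varied control.* Let $R=1+T\sum\alpha_j+2\|w\|_\infty$. Choose $\theta_n\in(0,1]$ such that

$$\theta_n\to0,\qquad\theta_n\textstyle\sum\alpha_j\le1,\qquad K(n,R)\theta_n\to0 .$$

Let $\mathcal X$ be the set of pairs of Lipschitz arcs $(x,p)$ with $x(0)=x_0$ and $|p|,|\dot p|,|\dot x|\le C$. It is compact in the uniform norm. Hence, for fixed $n$ and $j$, the functions

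$$g_n^j[x,p](t)=H(t,x,u^j,p)-H(t,x,u_n,p)+s_nd(u^j,u_n),\qquad(x,p)\in\mathcal X,$$

form a compact subset of $L^1$.

Divide $[0,T]$ into equal intervals. In each of them take disjoint consecutive subintervals of relative lengths $\theta_n\alpha_j$, and let $E_n^j$ be the union of the $j$-th subintervals. As the mesh tends to zero with $n$ fixed, the indicator of $E_n^j$ tends weakly star to $\theta_n\alpha_j$. This convergence is uniform on compact subsets of $L^1$. We can therefore fix a mesh for which

$$\Big|\frac1{\theta_n}\int_{E_n^j}g_n^j[x,p]\,dt-\alpha_j\int_0^Tg_n^j[x,p]\,dt\Big|\le\frac1n\quad\text{for all }j\text{ and all }(x,p)\in\mathcal X.\tag{4.9}$$

The set $E_n=\bigcup_jE_n^j$ has measure at most $R\theta_n$.

Choose a measurable $w_n$ such that $a_n+\theta_nw_n$ is a point of $A$ nearest to $a_n+\theta_nw$. Then

$$|w_n-w|=\operatorname{dist}(a_n+\theta_nw,A)/\theta_n\le|w|,$$

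and $w_n\to w$ a.e. by the definition of $\mathcal T_A$. Set

$$u_n'=u^j\ \text{ on }E_n^j,\qquad u_n'=(a_n+\theta_nw_n,\,b_n)\ \text{ outside }E_n .$$

Since $d$ is bounded, $u_n'\to u_*$. In particular $u_n'\in\mathcal B$ for large $n$.

*Step 3. Passage to the limit.* Let $(x_n,p_n,q_n)$ be given by Lemma 2 for $I_n(u_n')$. Put $u=u_n'$ in (4.8), apply Lemma 3 to the pair $u_n,u_n'$, divide by $\theta_n$ and use (4.9). We obtain

$$\liminf_n\Big\{\sum_j\alpha_j\int_0^Tg_n^j[x_n,p_n]\,dt+\int_{E_n^c}(q_n\cdot w_n+s_n|w_n|)\,dt\Big\}\ge0.\tag{4.10}$$

For $|p|\le C$ we have $\nabla H_n\in\partial_{C/n}H$. Also $h(x_n(T))\to I(u_*)$, by (4.7) and the continuity of $I$. Lemma 1, applied with the controls $u_n'$, gives a subsequence converging to some $e\in\mathcal E(u_*)$.

The first integrals in (4.10) converge by dominated convergence. The last converges because $q_n\to q$ weakly and $\mathbf 1_{E_n^c}w_n\to w$ strongly in $L^2$. Thus $G_\pi^s(e)\ge0$.

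The number $s$ enters $G^s_\pi$ only through an additive constant proportional to $s$. Letting $s\downarrow\sigma(u_*)$, we conclude that

$$\max_{\mathcal E(u_*)}G_\pi^s\ge0\quad\text{for every }\pi,\qquad s=\sigma(u_*).\tag{4.11}$$

We keep this value of $s$.

*Step 4. The measure.* Variations can be multiplied by nonnegative numbers. They can also be added, by adding the functions $w$ and joining the lists $(\alpha_j,u^j)$. The map $\pi\mapsto G^s_\pi$ is positively homogeneous and subadditive. Hence

$$\{g\in C(\mathcal E(u_*)):\ g\ge G_\pi^s\text{ for some }\pi\}$$

is a convex cone. By (4.11) it does not meet the open convex cone of strictly negative functions. The Hahn–Banach and Riesz theorems give a probability measure $\Lambda$ with $\int G_\pi^s\,d\Lambda\ge0$ for all $\pi$.

Taking $w=0$ and a single control $u$, we get

$$\int_0^T\big[\bar H(t,u(t))-\bar H(t,u_*(t))+s\,d(u(t),u_*(t))\big]dt\ge0 .$$

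We may replace $u$ by $u_*$ outside any measurable set, so the integrand is nonnegative a.e. Apply this to the countably many controls $(a^i,b^j)$ and $(a^i,b_*(\cdot))$, where $\{a^i\}$ is dense in $A$ and $\{b^j\}$ is dense in $B$. Since $\bar H(t,\cdot)$ is continuous on $A\times B$, the first family gives (3.5) for $b\ne b_*(t)$, and the second gives it for $b=b_*(t)$.

Taking all $\alpha_j=0$, we get $\int_0^T(\bar q\cdot w+s|w|)\,dt\ge0$ for every admissible $w$. The graph of $\mathcal T_A$ is Borel, because it is a sublevel set of the upper semicontinuous generalized directional derivative of $\operatorname{dist}(\cdot,A)$. Suppose that (3.6) failed on a set of positive measure. Aumann's selection theorem would then give an admissible $w$, with $|w|\le1$, which makes the integrand negative on that set and vanishes elsewhere. This contradiction proves (3.6). ∎

## 5. Proof of Theorem 2

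By Theorem 1 it suffices to show that $\sigma(u_*)\le s$ whenever $u_*$ has an $s$-multiplier $\Lambda$. Let $C$ bound $|p|$ and $|\dot p|$ on $\mathcal E(u_*)$.

Fix $\eta\in(0,1)$. For a control $u=(a,b)$ put

$$\delta=\rho(u,u_*),\qquad E=\{t:\ d(u(t),u_*(t))>\eta\},\qquad\varepsilon=3e^T\delta/\eta .$$

Then $|E|\le\delta/\eta$. Outside $E$ we have $b=b_*$ and $|a-a_*|\le\eta$.

Take $e=(x,p,q)\in\mathcal E(u_*)$ and a corresponding $\mu$ from (3.7). Let the opponent answer $u$ by keeping $\mu$ outside $E$, and by using on $E$ a measurable maximizer of $v\mapsto p(t)\cdot f(t,x(t),u(t),v)$. Denote the resulting trajectory by $x+\xi$. Then

$$|\dot\xi|\le|\xi|+2\cdot\mathbf 1_E+|a-a_*|,$$

so $\|\xi\|_\infty\le\varepsilon$.

On $E$, the equality $p\cdot\dot x=H(t,x,u_*,p)$ gives

$$\frac d{dt}(p\cdot\xi)\ge H(t,x,u,p)-H(t,x,u_*,p)-2C\varepsilon .$$

Outside $E$, split the increment of $f$ into the step from $(x,a_*)$ to $(x,a)$ and the step from $(x,a)$ to $(x+\xi,a)$. By (3.7) and (A5),

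$$\frac d{dt}(p\cdot\xi)\ge q\cdot(a-a_*)-C\omega(\eta)|a-a_*|-C\varepsilon\,\omega(\varepsilon+|a-a_*|).$$

As $\delta\to0$ with $\eta$ fixed, $a-a_*\to0$ in measure, and so $\int_0^T\omega(\varepsilon+|a-a_*|)\,dt\to0$. Integrating the two inequalities, we find, uniformly in $e$,

$$p(T)\cdot\xi(T)\ge Q(e)-C\omega(\eta)\delta-o(\delta),\tag{5.1}$$

where

$$Q(e)=\int_E\big[H(t,x,u,p)-H(t,x,u_*,p)\big]dt+\int_{E^c}q\cdot(a-a_*)\,dt .$$

Since $A$ is convex, (3.5) and (3.6) give $\int Q\,d\Lambda\ge-s\delta$.

Now put

$$\beta_\varepsilon(e)=\max_{|y|\le\varepsilon}\big[h(x(T))+p(T)\cdot y-h(x(T)+y)\big].$$

This function is continuous in $e$, and $0\le\beta_\varepsilon\le2\ell\varepsilon$. Regularity gives $p(T)\cdot y\le h'(x(T);y)$ for all $y$. As $h$ is Lipschitz, its difference quotients at $x(T)$ converge uniformly over unit directions. Hence $\beta_\varepsilon(e)/\varepsilon\to0$ for each $e$, and $\int\beta_\varepsilon\,d\Lambda=o(\delta)$ by dominated convergence.

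By (3.1), (3.4) and (5.1),

$$I(u)\ge h(x(T)+\xi(T))\ge I(u_*)+Q(e)-\beta_\varepsilon(e)-C\omega(\eta)\delta-o(\delta).$$

The outer members involve neither $\mu$ nor $\xi$, so we can integrate them with respect to $\Lambda$. This gives

$$I(u)\ge I(u_*)-(s+C\omega(\eta))\delta-o(\delta).$$

Thus $\sigma(u_*)\le s+C\omega(\eta)$. Letting $\eta\to0$ completes the proof. ∎

## 6. Suboptimal solutions

A minmax control need not exist. Theorem 2 of [8] gives an approximate local condition at a control close in $L^\infty$ to a given suboptimal one. If closeness is measured by $\rho$, both conditions hold approximately, pointwise in time and with a common measure.

**THEOREM 3.** *Assume (A1)–(A3). Let $\varepsilon>0$ and $I(u)\le\inf_{\mathcal M}I+\varepsilon$. Then there is $u_\varepsilon\in\mathcal M$ which has a $\sqrt\varepsilon$-multiplier and satisfies $I(u_\varepsilon)\le I(u)$ and $\rho(u_\varepsilon,u)\le\sqrt\varepsilon$.*

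*Proof.* Ekeland's principle gives $u_\varepsilon$ which satisfies the two inequalities and minimizes $I+\sqrt\varepsilon\,\rho(\cdot,u_\varepsilon)$. Hence $\sigma(u_\varepsilon)\le\sqrt\varepsilon$, and Theorem 1 applies. ∎

## 7. Examples

In all the examples $t\in[0,1]$, $x(0)=0$, $U=A$ and $u_*\equiv0$. The data are cut off smoothly outside a large ball, and $k$ is constant.

**Example 1. A common measure is more than two separate measures.** Let $U=[-1,1]$, $V=[-1,1]^2$, $h(x)=x_2^2+x_3$, and

$$\dot x_1=v_1,\qquad\dot x_2=v_2,\qquad\dot x_3=(t+x_2)(u^2-2u^4)+(t-x_2)(2v_1+1)u-x_1^2 .$$

We have $I(u_*)=1$, and the worst trajectories are given by $x_1=x_3=0$, $x_2=\pm t$. By (3.7) there are exactly two extremals $e_\pm$, with $p=(0,\pm2,1)$ and $q=t-x_2$. Writing $\Delta H=H(t,x,u,p)-H(t,x,0,p)$, we find

$$e_+:\quad q=0,\quad\Delta H=2t(u^2-2u^4);\qquad\qquad e_-:\quad q=2t,\quad\Delta H=2t(2|u|+u).$$

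So Kaśkosz's condition holds with $e_+$, and Warga's condition holds with the unit mass at $e_-$. Moreover, the disturbance $v=(0,1)$ shows that $I(u)\ge1$ whenever $\|u\|_\infty\le2^{-1/2}$. Thus $u_*$ is a local minimizer in $L^\infty$, and no necessary condition for such minimizers, of any order, can exclude it.

Now let $\Lambda$ give mass $\lambda$ to $e_-$. Condition (3.6) is equivalent to $sk\ge2\lambda$. In (3.5) the most restrictive value is $u=-1$, which gives $sk\ge2-4\lambda$. The least possible value of $sk$ is $2/3$, attained at $\lambda=1/3$. By Theorem 1, $u_*$ is not a minmax control. By Theorem 2, the rate of steepest descent of $I$ at $u_*$ in the $L^1$ norm is exactly $2/3$.

**Example 2. The usual adjoint equation fails for Lipschitz dynamics.** Let $U=[0,1/10]$, $V=[-1,1]^2$, $h(x)=x_4+x_3/2$, and

$$\dot x_1=v_1,\qquad\dot x_2=v_2,\qquad\dot x_3=u,\qquad\dot x_4=4v_1\min(|x_2|,|x_3|)-x_3-x_1^2-x_2^2 .$$

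Here $I(u_*)=0$, and the only worst case is $x\equiv0$, $v\equiv0$.

We first check that $u_*$ is a minmax control. Let $u$ be a control with $\delta=\int_0^1u\,dt>0$, so that $0\le x_3\le\delta\le1/10$. Let the opponent move $(x_1,x_2)$ periodically, with unit speed, along the square

$$(0,0)\to(0,\delta)\to(\delta,\delta)\to(\delta,0)\to(0,0).$$

If $S$ is the set of times spent on the second side, then $v_1\min(|x_2|,|x_3|)=x_3\mathbf 1_S$. The integral of $4\cdot\mathbf 1_S-1$ over any interval is at least $-3\delta$. Therefore

$$I(u)\ge\frac\delta2+\int_0^1u(\tau)\int_\tau^1(4\cdot\mathbf 1_S-1)\,dt\,d\tau-2\delta^2\ge\frac\delta2-5\delta^2\ge0 .$$

The function $f$ is affine in $v$, and every relaxed worst-case disturbance has mean zero. The averaged dynamics are thus the smooth function $f(x,u,0)$. Their adjoint equation, with $p(1)=\nabla h$, has the unique solution

$$p(t)=(0,\,0,\,t-\tfrac12,\,1).$$

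The Euler–Lagrange inclusion, which requires $(\dot p,p)$ to be normal to the graph of $F(\cdot,u_*)$ at $(x,\dot x)$, gives the same arc. This is so even with Clarke's normal cone, because $f$ is strictly differentiable at $(x,u,v)=0$. For this arc $H(t,0,u,p)=(t-\frac12)u$ and $f_u^\top p=t-\frac12$. Both the strong and the local condition fail for $t<1/2$. Hence neither of these adjoint relations can replace (3.3) in Theorem 1.

The inclusion (3.3) admits a further arc. At $x=0$, $u=0$, $p=(0,0,\frac12,1)$, the limits of gradients of $H$ include

$$H_x=(0,0,4\epsilon_3-1,0),\qquad H_u=\tfrac12,\qquad H_p=(\epsilon_1,\epsilon_2,0,0)$$

for all signs $\epsilon_i=\pm1$. So this constant $p$, with $x\equiv0$ and $q\equiv\frac12$, is an extremal. The unit mass at it is a $0$-multiplier.

**Example 3. The measure may have to be nonatomic.** Let $x=(y,x_3)\in R^2\times R$, let $U$ be the closed unit disc, let $V=[-1,1]$, and take

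$$\dot y=vu,\qquad\dot x_3=-\tfrac2\pi|u|^2,\qquad h(x)=|y|+x_3 .$$

The mean of $|\zeta\cdot u|$ over unit vectors $\zeta$ is $\frac2\pi|u|$. Hence

$$I(u)=\max_{|\zeta|=1}\int_0^1|\zeta\cdot u|\,dt-\frac2\pi\int_0^1|u|^2dt\ge0=I(u_*).$$

Thus $u_*$ is a minmax control, and its only trajectory is $x\equiv0$. Every extremal has $p\equiv(\zeta,1)$ with $|\zeta|=1$.

For a $0$-multiplier $\Lambda$ put $\varphi(u)=\int|\zeta\cdot u|\,d\Lambda$. By (3.5), $\varphi\ge2/\pi$ on the unit circle, while its mean there is $2/\pi$. Therefore $\varphi(u)=\frac2\pi|u|$. If the distribution of $\zeta$ had an atom at $\zeta_0$, then $\varphi$ would be the sum of a convex function and a positive multiple of $|\zeta_0\cdot u|$. It would then fail to be differentiable at the nonzero vectors orthogonal to $\zeta_0$, a contradiction. So every $0$-multiplier is nonatomic, and no finite or countable family of extremals suffices in Theorem 1.
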